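# An Optimal Second-Order Refinement of Multiplicative Updates for Nonnegative Matrix Factorization with the Kullback-Leibler Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative Updates (MU) for Kullback-Leibler nonnegative matrix factorization minimize a majorant of the loss. Newton methods pay for the Hessian, but their model is no longer a majorant. We ask how far the Hessian can lower the MU majorant while keeping it above the loss. Among corrections that are linear in the Hessian there is a best one, and we give it in closed form. The resulting majorant is convex, agrees with the loss to second order, and has explicit coordinate updates. On the convex subproblem, minimizing it gives a monotone algorithm with no step size that converges globally, and quadratically at nondegenerate solutions. A safeguarded version has a data-independent rate of $1/K^2$ up to logarithms, against $1/K$ for MU. No majorant in the class allows a better exponent.

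## 1 Introduction

Nonnegative Matrix Factorization (NMF) seeks factors $W\in\mathbb R_+^{M\times R}$ and $H\in\mathbb R_+^{R\times N}$ whose product fits a data matrix $V\in\mathbb R_+^{M\times N}$. For count data, the fit is measured by the Kullback-Leibler (KL) divergence, the sum over entries of $d(a|b)=a\log(a/b)-a+b$. When $W$ is fixed, each column $h$ of $H$ solves a convex problem of its own,
$$\min_{h\in\mathbb R_+^R}\ f(h):=D_{\rm KL}(v\,\|\,Wh).\tag{NNKL}$$

The standard method for (NNKL) is Multiplicative Updates (MU) [2]. It is a Majorization-Minimization (MM) algorithm: each step minimizes an upper-bound $U_1$ of $f$ that touches $f$ at the current iterate $\tilde h$. Lesens, Cohen and Uçar [1] proved that no other separable function fits between $f$ and $U_1$. They therefore left majorants aside, and their algorithm KL-HALS minimizes the second-order Taylor expansion of $f$. Their experiments show that the Hessian is often worth its cost. However, the full Newton step can increase the loss, and their provably safe step is often too short to be useful.

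This suggests a question. *Once the Hessian has been computed, by how much can it lower the MU upper-bound?* We show that each off-diagonal Hessian entry $T_{rs}$ allows one to subtract
$$\tilde h_r\tilde h_sT_{rs}\,(\rho-1-\log\rho),$$
where $\rho\le1$ is the ratio of the smaller to the larger of $h_r/\tilde h_r$ and $h_s/\tilde h_s$. Any set of these terms can be subtracted at once, the result is still a convex upper-bound, and no linear correction does better.

We then determine what this gains in speed. With all terms subtracted, exact MM converges from every positive starting point, quadratically if the solution is nondegenerate. If the decrease of each entry per step is limited, the error after $K$ steps is $O(\|v\|_1R\log^2(RK)/K^2)$ for all $v$ and $W$. To our knowledge, the best previous data-independent rate for an MM algorithm whose subproblem does not contain $f$ itself is the $\|v\|_1\log(R)/K$ rate of MU [4]. We also prove that the exponent 2 is optimal in our class. Both bounds extend to a hierarchy of majorants whose $q$th member has worst-case exponent exactly $q$.

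Section 2 fixes notation and reviews earlier surrogates. Section 3 presents the upper-bound, the algorithm and its guarantees, and Section 4 works through an example. Proofs are in the appendices.

## 2 Background and related work

### 2.1 Notation

We write $a_+=\max(a,0)$. The product $\odot$, quotients, maxima and inequalities between vectors are entry-wise. Sums weighted by $v_i$, and minima over $i$, involve only the rows with $v_i>0$.

We assume that $v\neq0$ and that these rows of $W$ form a matrix with no zero row or column. This loses nothing: a zero row makes $f$ infinite, and the variable of a zero column can be set to $0$. Surrogates are defined for $h,\tilde h>0$, and $f^*$ is the minimum of $f$.

### 2.2 Structure of the problem

Let $c=W^T\mathbf 1$ and $g_r(h)=\sum_iv_iW_{ir}/(Wh)_i$, so that $\nabla f(h)=c-g(h)$. Given the current iterate $\tilde h$, set $g=g(\tilde h)$, $T=\nabla^2f(\tilde h)$ and
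$$x=\frac h{\tilde h},\qquad \alpha_{ir}=\frac{W_{ir}\tilde h_r}{(W\tilde h)_i},\qquad z_i=\sum_r\alpha_{ir}x_r=\frac{(Wh)_i}{(W\tilde h)_i}.$$
Each $\alpha_i=(\alpha_{ir})_r$ is a probability vector, and
$$f(h)=f(\tilde h)+c^T(h-\tilde h)-\sum_iv_i\log z_i.\tag{1}$$
The rescaled Hessian holds the second moments of the $\alpha_i$, and its row sums are their first moments:
$$C_{rs}:=\tilde h_r\tilde h_sT_{rs}=\sum_iv_i\alpha_{ir}\alpha_{is}\ge0,\qquad\sum_sC_{rs}=\sum_iv_i\alpha_{ir}=\tilde h_rg_r.\tag{2}$$

### 2.3 Majorization-minimization algorithms

Applying Jensen's inequality to each logarithm in (1) gives the MU upper-bound
$$U_1(h,\tilde h)=f(\tilde h)+c^T(h-\tilde h)-\sum_r\tilde h_rg_r\log x_r,\tag{3}$$
which is minimized at $x=g/c$ [2, 3]. Call $h^0_r=\|v\|_1/(Rc_r)$ the *uniform starting point*. From this point MU satisfies $f(h^K)-f^*\le\|v\|_1\log(R)/(K+1)$. See Zhao [4], and Iusem [5] for the underlying recursion.

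Bauschke et al. [6] obtain another separable upper-bound from Burg's entropy, and Adly et al. [7] compare a large family of separable upper-bounds. Chrétien and Hero [8] use the non-separable majorant $f+\beta(U_1-f)$ and obtain superlinear convergence as $\beta\to0$. Their subproblem contains the whole loss.

### 2.4 Second-order algorithms

KL-HALS [1] minimizes the Taylor model by $I$ sweeps of coordinate descent, at a cost of $O(MNR^2+INR^2)$ per update of $H$. Pham et al. [9] replace the Hessian in this model by a larger diagonal matrix. Neither model is a global upper-bound. Self-concordance [10] provides one, but it is finite only on an ellipsoid whose size depends on the smallest positive entry of $v$.

Necoara and Lupu [11] analyze MM with higher-order surrogates whose error has a Lipschitz continuous higher derivative. For (NNKL), such Lipschitz constants are not uniform in the data. The safeguard of Section 3.5 is borrowed from the contracting-point methods of Doikov and Nesterov [12].

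### 2.5 Refinements of Jensen's inequality

The gap in Jensen's inequality is at least half the variance times the smallest second derivative. Applied to (1), this classical fact gives
$$f(h)\le U_1(h,\tilde h)-\sum_{r<s}C_{rs}\frac{(x_r-x_s)^2}{2\max_jx_j^2},\tag{4}$$
which is the closest precursor of our bound that we know. Sharper coefficients are available [13, 14]. They depend on the mean $z_i$, so the sum over rows no longer reduces to the Hessian.

Tightening Jensen's inequality by averaging over tuples of indices is also the idea behind importance-weighted bounds [15]. Our construction uses the classical representation of multiply monotone functions by truncated powers [16].

## 3 MU2: The proposed algorithm based on MU

We first identify the best upper-bound (Section 3.1) and place it in a hierarchy (Section 3.2). We then show how to minimize it (Sections 3.3 and 3.4) and study convergence (Section 3.5).

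### 3.1 On upper-bounds that use the Hessian

First-order information cannot improve on MU. Indeed, the data $W'=\operatorname{diag}(c)$ and $v'=\tilde h\odot g$ have the same $c$ and $g$ as $(v,W)$, and for them (3) equals the loss. Any bound on $f(h)-f(\tilde h)$ that sees the data only through $c$ and $g$ is therefore at least the MU bound.

We now allow some or all of the Hessian entries as well.

**Definition 3.1.** Let $E$ be a set of pairs $\{r,s\}$ with $r\ne s$. A surrogate is *$E$-linear* if it has the form
$$B(h,\tilde h)=f(\tilde h)+c^T(h-\tilde h)+\sum_rP_r(h,\tilde h)\,g_r+\sum_{\{r,s\}\in E}Q_{rs}(h,\tilde h)\,T_{rs},$$
where $P_r$ and $Q_{rs}$ are arbitrary real functions that do not depend on $(v,W)$. If $E$ contains all pairs, we call $B$ *Hessian-linear*.

By (2), the diagonal of $T$ is a linear function of $g$ and the off-diagonal entries. Hence the three surrogates studied in [1], namely the MU bound, the Burg bound and the Taylor model, are all Hessian-linear. So is (4).

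Let $\varphi(\rho)=\rho-1-\log\rho\ge0$ and $\rho_{rs}=\min(x_r/x_s,\,x_s/x_r)$. Define
$$\boxed{\,U_E(h,\tilde h)=U_1(h,\tilde h)-\sum_{\{r,s\}\in E}C_{rs}\,\varphi(\rho_{rs}).\,}\tag{5}$$
When $E$ contains all pairs, we write $U_2$ for $U_E$.

**Theorem 3.2.** *For every $E$, the following hold.*

1. *$f\le U_E\le U_1$.*
2. *$U_E(\cdot,\tilde h)$ is convex.*
3. *If an $E$-linear surrogate satisfies $f\le B\le U_1$ for all data, then $B\ge U_E$ for all data.*

*Proof.* See Appendix B. ∎

Thus $U_2$ lies below every Hessian-linear upper-bound that refines $U_1$, including (4). Its convexity is not apparent from (5), and it is what makes the bound usable.

The hypothesis $B\le U_1$ cannot be dropped. With $d=h-\tilde h$, the function
$$f(\tilde h)+\nabla f(\tilde h)^Td+\frac{d^TTd}{2\min(1,\min_rx_r)^2}$$
is a Hessian-linear upper-bound. It is exact wherever $Wd=0$, which $U_2$ is not in general, but it can exceed $U_1$ elsewhere.

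### 3.2 Upper-bounds of higher order

For a probability vector $\alpha$, a vector $x>0$ and an integer $q\ge1$, let
$$m(t)=\sum_r\alpha_r(1-tx_r)_+,\qquad J_q(\alpha,x)=\int_0^\infty\big[m(t)^q-(1-t)_+^q\big]\frac{dt}t.$$
The integrand is bounded and has compact support. Set
$$U_q(h,\tilde h)=f(\tilde h)+c^T(h-\tilde h)+\sum_iv_iJ_q(\alpha_i,x).\tag{6}$$

**Proposition 3.3.** *For $q=1,2$, definition (6) agrees with (3) and (5). Each $U_q(\cdot,\tilde h)$ is convex and continuously differentiable, and*
$$f\le\dots\le U_3\le U_2\le U_1.$$
*Moreover, with $\rho=\min_rx_r/\max_rx_r$,*
$$U_q(h,\tilde h)-f(h)\le\|v\|_1(1-\rho)^q\log(1/\rho).$$

*Proof.* See Appendix A. ∎

In particular $U_q-f=O(\|h-\tilde h\|^{q+1})$ near $\tilde h$, so $U_2$ is accurate to the same order as the Taylor model. Expanding $m^q$ shows that the last term of (6) is determined by the $q$th moments of the $\alpha_i$. These cost $O(MR^q)$ to compute, so the cases $q\ge3$ are mainly of theoretical interest.

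### 3.3 Optimizing the upper-bound

As in KL-HALS, we update one coordinate at a time. Let
$$D_r=\tilde h_rg_r-\sum_{s:\{r,s\}\in E}C_{rs},$$
so that $D_r\ge C_{rr}>0$ by (2). Appendix B shows that the minimizer of $U_E$ in $x_r$ is $1/\tau$, where $\tau$ solves
$$D_r\,\tau+\sum_{s:\{r,s\}\in E}C_{rs}\,\frac{1-(1-\tau x_s)_+^2}{x_s}=c_r\tilde h_r.\tag{7}$$

The left side increases strictly from $0$ to $\infty$. Between the breakpoints $1/x_s$, it is a polynomial of degree at most two. If the entries of $x$ are kept sorted, one scan finds the right piece and the quadratic formula gives $\tau$. A coordinate update therefore costs $O(R)$.

### 3.4 Algorithm

> **Algorithm 1: update-MU2**
>
> **Inputs:** $v$, $W$, current iterate $\tilde h$, pairs $E$, number of sweeps $I\ge0$, lower bound $\underline h$ with $0\le\underline h\le\tilde h$
>
> 1. Compute $c$, $g$, the entries $C_{rs}$ for $\{r,s\}\in E$, and the $D_r$.
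> 2. Set $x:=\max(g/c,\ \underline h/\tilde h)$. This is the MU update.
> 3. Repeat $I$ times: for $r=1,\dots,R$, solve (7) and set $x_r:=\max(1/\tau,\ \underline h_r/\tilde h_r)$.
> 4. Return $h=\tilde h\odot x$.

For NMF, MU2 applies Algorithm 1 alternately to all columns of $H$ and to all rows of $W$. An update of $H$ costs $O(MN(R+|E|)+INR^2)$. With all pairs, this is the cost of KL-HALS. With $|E|=O(R)$, the first term is the cost of MU.

Step 2 minimizes $U_1$ and step 3 can only decrease $U_E\le U_1$. The output therefore satisfies
$$f(h)\le U_E(h,\tilde h)\le\min_{h'\ge\underline h}U_1(h',\tilde h)\le f(\tilde h).\tag{8}$$
For every $E$ and $I$, MU2 achieves at least the decrease that the MU bound guarantees.

### 3.5 Convergence results

We begin with NMF, in the usual form where all entries of the factors are at least $\epsilon>0$. No line search and no assumption on the rank of the Hessians is needed.

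**Proposition 3.4.** *Suppose that $V$ has no zero row or column. Run MU2 from $W,H\ge\epsilon$ with $\underline h=\epsilon\mathbf 1$ and any $E$ and $I$. Then the loss never increases, the iterates are bounded, and every limit point is a stationary point of $\min_{W,H\ge\epsilon}D_{\rm KL}(V\|WH)$.*

*Proof.* See Appendix C. ∎

To measure speed, we return to (NNKL) and assume that the upper-bound is minimized exactly:
$$h^{k+1}\in\arg\min\{U_q(h,h^k):\ h>0,\ h\ge\theta h^k\},\qquad\theta\in[0,1).\tag{9}$$
A minimizer exists (Appendix A). For $q=2$ this is the exact form of MU2, and $\theta=0$ gives plain MM.

Call a minimizer $h^*$ of $f$ with support $A$ *nondegenerate* if $\nabla_rf(h^*)>0$ for $r\notin A$ and $\nabla^2f(h^*)_{AA}$ is positive definite.

**Theorem 3.5.** *Let $q\ge2$, $\theta=0$ and $h^0>0$. Then $f(h^k)$ decreases to $f^*$. If $f$ has a nondegenerate minimizer $h^*$, then $h^k\to h^*$ and*
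$$\|h^{k+1}-h^*\|=O(\|h^k-h^*\|^q).$$

*Proof.* See Appendix D. ∎

The theorem covers solutions with zero entries, although every iterate is positive. For a rate that is uniform in the data, we take $\theta>0$. This stops an entry from collapsing before it turns out to be needed.

**Theorem 3.6.** *Let $q\ge1$, $K\ge2$, $\theta=K^{-2q/K}$ and $\Lambda=\log R+2q\log K$. Let $S\le R$ be the number of nonzero entries of some minimizer of $f$. From the uniform starting point, (9) satisfies*
$$f(h^K)-f^*\le\|v\|_1\,\frac{3\Lambda}K\,\min\Big(1,\frac{2S\Lambda}K\Big)^{q-1}.$$
*In particular, for $q=2$ the error is at most $6\|v\|_1S\Lambda^2/K^2$.*

*Proof.* See Appendix E. ∎

The bound involves neither $M$, nor the conditioning of $W$, nor the smallest entry of $v$. We do not claim it for $\theta=0$. Running the two versions side by side provides both guarantees at twice the cost.

The exponent $q$ is optimal, even if any step that the upper-bound certifies as safe is allowed.

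**Theorem 3.7.** *For all $q,K\ge1$ there is an instance with $M=R=2$ and $\|v\|_1=1$ with the following property. Every positive sequence that begins at the uniform starting point and satisfies $U_q(h^{k+1},h^k)\le f(h^k)$ for all $k$ has*
$$f(h^K)-f^*\ge\frac1{160\,(q+1)\,(8K)^q}.$$

*Proof.* See Appendix F. ∎

By Theorem 3.2, the case $q=2$ covers every MM algorithm whose upper-bounds are Hessian-linear refinements of $U_1$, even if they change at each step. By the first paragraph of Section 3.1, the case $q=1$ covers every upper-bound computed from $c$ and $g$. The optimal exponents of these two classes are therefore exactly 2 and 1.

## 4 A worked example

The instance behind Theorem 3.7 is
$$v=\begin{pmatrix}1\\0\end{pmatrix},\qquad W=\begin{pmatrix}1&1\\0&\delta\end{pmatrix},\qquad\delta>0,\tag{10}$$
with minimizer $(1,0)$. Its columns are nearly collinear when $\delta$ is small. We track the ratio $w=h_2/h_1$.

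One MU step multiplies $w$ by $1/(1+\delta)$. Solving (7) for both coordinates shows that one exact MU2 step with $\theta=0$ multiplies $w$ by the root $\rho\in(0,1)$ of
$$(1+\delta)(1-\rho)^2=\delta\,(1+\rho/w).$$
For $w$ of order one, the progress per step is of order $\sqrt\delta$ instead of $\delta$. As $w\to0$ we have $\rho\sim w/\delta$, which is quadratic convergence. The table gives $w$ for $\delta=0.1$, starting from $w=1$.

| Iteration | 1 | 3 | 5 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| MU | 0.91 | 0.75 | 0.62 | 0.51 | 0.47 | 0.42 |
| MU2 | 0.62 | 0.19 | 0.028 | $2.2\cdot10^{-4}$ | $4.9\cdot10^{-7}$ | $2.4\cdot10^{-12}$ |

## 5 Conclusion

The Hessian of the KL loss can be used without giving up majorization. There is a best linear way to correct the MU upper-bound with it, and the corrected bound is convex with explicit coordinate updates. It raises the worst-case exponent of MM from 1 to 2 and gives local quadratic convergence.

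Our results are theoretical. We have not compared running times with KL-HALS, and Theorems 3.5 and 3.6 assume exact inner minimization. We do not know whether the factor $S$ in Theorem 3.6 is necessary. For large ranks, it would be useful to find a cheap rule for choosing a small set $E$ that captures most of the gain.

## References

[1] D. Lesens, J. E. Cohen and B. Uçar, "An efficient Newton algorithm for nonnegative matrix factorization with the Kullback-Leibler divergence," arXiv:2607.13919, 2026.

[2] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," *NIPS*, 2000.

[3] T. Cover, "An algorithm for maximizing expected log investment return," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[4] R. Zhao, "Convergence rate analysis of the multiplicative gradient method for PET-type problems," arXiv:2109.05601.

[5] A. N. Iusem, "A short convergence proof of the EM algorithm for a specific Poisson model," *Braz. J. Probab. Stat.*, vol. 6, 1992.

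[6] H. H. Bauschke, J. Bolte and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity," *Math. Oper. Res.*, vol. 42, 2017.

[7] M. Adly, A. Chazottes, É. Chouzenoux, J.-C. Pesquet and F. Sureau, "Variable Bregman majorization-minimization algorithms for nonconvex nonsmooth optimization, with application to Poisson imaging," arXiv:2604.12829, 2026.

[8] S. Chrétien and A. O. Hero, "Kullback proximal algorithms for maximum-likelihood estimation," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[9] M.-Q. Pham, J. E. Cohen and T. Chonavel, "A second-order majorant algorithm for nonnegative matrix factorization," arXiv:2303.17992.

[10] Q. Tran-Dinh, A. Kyrillidis and V. Cevher, "Composite self-concordant minimization," *J. Mach. Learn. Res.*, vol. 16, 2015.

[11] I. Necoara and D. Lupu, "A systematic approach to general higher-order majorization-minimization algorithms for (non)convex optimization," arXiv:2010.13893.

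[12] N. Doikov and Y. Nesterov, "Affine-invariant contracting-point methods for convex optimization," *Math. Program.*, vol. 198, 2023.

[13] J. G. Liao and A. Berg, "Sharpening Jensen's inequality," arXiv:1707.08644.

[14] M. Streeter and J. V. Dillon, "Automatically bounding the Taylor remainder series: tighter bounds and new applications," arXiv:2212.11429.

[15] Y. Burda, R. Grosse and R. Salakhutdinov, "Importance weighted autoencoders," *ICLR*, 2016.

[16] R. E. Williamson, "Multiply monotone functions and their Laplace transforms," *Duke Math. J.*, vol. 23, 1956.

[17] L. Grippo and M. Sciandrone, "On the convergence of the block nonlinear Gauss-Seidel method under convex constraints," *Oper. Res. Lett.*, vol. 26, 2000.

## A Proof of Proposition 3.3 and details on $U_q$

Fix $\alpha$ and $x$, and let $z=\sum_r\alpha_rx_r$.

**Upper-bound and accuracy.** Frullani's integral gives
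$$-\log z=\int_0^\infty\big[(1-tz)_+^q-(1-t)_+^q\big]\frac{dt}t.\tag{11}$$
The positive part is convex, so $m(t)\ge(1-tz)_+$. Hence $J_q\ge-\log z$, and $U_q\ge f$ by (1).

We have $m(t)=(1-tz)_+$ when $t\le1/\max_rx_r$ or $t\ge1/\min_rx_r$. Between these values, $m(t)\le1-\rho$. Therefore $J_q+\log z\le(1-\rho)^q\log(1/\rho)$.

**Convexity.** For fixed $t$, $m(t)$ is a nonnegative convex function of $x$. So is $m(t)^q$, and thus $J_q$ is convex in $x$.

**Monotonicity in $q$.** Let $p(t)=\sum_{r:\,tx_r>1}\alpha_r$. Except at finitely many points, $1-m(t)=p(t)-tm'(t)$. Also
$$\int_0^\infty m^q\,(-m')\,dt=\frac1{q+1}=\int_0^1\big[(1-t)^q-(1-t)^{q+1}\big]\frac{dt}t.$$
It follows that
$$J_q-J_{q+1}=\int_0^\infty m(t)^q\,p(t)\,\frac{dt}t\ \ge0.\tag{12}$$

**The cases $q=1,2$.** Applying (11) to each $x_r$ gives $J_1=-\sum_r\alpha_r\log x_r$. By (12),
$$J_1-J_2=\sum_{(r,s):\,x_r<x_s}\alpha_r\alpha_s\int_{1/x_s}^{1/x_r}(1-tx_r)\frac{dt}t=\sum_{r<s}\alpha_r\alpha_s\,\varphi(\rho_{rs}).$$
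Summing over rows with (2) gives (3) and (5).

**Gradient.** The integrand of $J_q$ is $q$-Lipschitz in each $x_r$, and its support in $t$ is bounded locally uniformly in $x$. At a given $x$, it is differentiable in $x$ for all but finitely many $t$. We may therefore differentiate under the integral. Writing $m_i$ for the function $m$ of row $i$, we get $\nabla_hU_q=c-\gamma$, where
$$\gamma_r=\sum_iv_i\frac{W_{ir}}{(W\tilde h)_i}\Psi_{ir},\qquad\Psi_{ir}=q\int_0^{1/x_r}m_i(t)^{q-1}dt.\tag{13}$$
This expression is continuous in $h$, which completes the proof of Proposition 3.3. ∎

**Three properties of $\gamma$.** With $\underline z=\min_iz_i$, we have
$$h^T\gamma=\|v\|_1,\qquad g_r(h)\Big[1-\big(1-\underline z/x_r\big)_+^q\Big]\le\gamma_r\le\frac{q\,g_r(\tilde h)}{x_r}.\tag{14}$$
The equality follows from $\sum_r\alpha_{ir}x_r\Psi_{ir}=-\int_0^\infty(m_i^q)'dt=1$. The upper bound follows from $m_i\le1$. For the lower bound, use $m_i(t)\ge1-tz_i$ on $[0,\min(1/x_r,1/z_i)]$ to get $\Psi_{ir}\ge[1-(1-z_i/x_r)_+^q]/z_i$, and recall that $(W\tilde h)_iz_i=(Wh)_i$.

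**Existence of a minimizer in (9).** Since $U_q\ge f$, the sublevel sets of $U_q$ are bounded. Splitting the integral at $t=1$ gives
$$J_q(\alpha_i,x)\ge-qz_i+\alpha_{ir}^q\int_1^\infty(1-tx_r)_+^q\frac{dt}t.$$
For each $r$, some row has $\alpha_{ir}>0$. Hence $U_q\to\infty$ when $x_r\to0$ with $x$ bounded, and the sublevel sets are compact subsets of the open orthant.

## B Proof of Theorem 3.2 and of (7)

**Part 1.** The terms subtracted in (5) are nonnegative, so $U_2\le U_E\le U_1$. Proposition 3.3 gives $f\le U_2$.

**Part 2.** Let $u=u(t)$ be the vector with entries $(1-tx_r)_+$. By (2), $\sum_iv_im_i(t)^2=u^TCu$. Moreover, with $\rho=\rho_{rs}$, rescaling $t$ gives
$$\int_0^\infty(u_r-u_s)^2\frac{dt}t=\frac{(1-\rho)^2}2+\int_\rho^1\frac{(1-t)^2}t\,dt=\varphi(\rho).$$
Since $U_E=U_2+\sum_{\{r,s\}\notin E}C_{rs}\varphi(\rho_{rs})$, we obtain
$$U_E=f(\tilde h)+c^T(h-\tilde h)+\int_0^\infty\big[u^T\hat Cu-\|v\|_1(1-t)_+^2\big]\frac{dt}t,\tag{15}$$
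where, with $e_r$ the standard basis vectors,
$$\hat C=C+\sum_{\{r,s\}\notin E}C_{rs}(e_r-e_s)(e_r-e_s)^T.$$

The matrix $\hat C$ is positive semidefinite. It is also entry-wise nonnegative: its diagonal entries are the $D_r$, and its other entries are $C_{rs}$ on $E$ and $0$ outside $E$. Thus $u\mapsto u^T\hat Cu$ is convex and nondecreasing in each entry on $\mathbb R_+^R$. Each $u_r$ is a nonnegative convex function of $x$, so the composition is convex, and so is (15).

**Part 3.** Fix $h$ and $\tilde h$. Since $U_1$ is itself $E$-linear, there are numbers $a_r$ and $b_{rs}$, independent of the data, such that
$$U_1-B=\sum_ra_r\tilde h_rg_r+\sum_{\{r,s\}\in E}b_{rs}C_{rs}.$$
Take a single row, with $v=1$ and $W_{1r}=\alpha_r/\tilde h_r$ for a positive probability vector $\alpha$. The hypothesis $f\le B\le U_1$ becomes
$$0\le\sum_ra_r\alpha_r+\sum_{\{r,s\}\in E}b_{rs}\alpha_r\alpha_s\le\log\Big(\sum_r\alpha_rx_r\Big)-\sum_r\alpha_r\log x_r.$$
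By continuity this holds for all probability vectors. Choosing $\alpha=e_r$ gives $a_r=0$.

Now let $\{r,s\}\in E$ with $x_r\le x_s$, and choose $\alpha=\lambda e_r+(1-\lambda)e_s$. Then
$$\lambda(1-\lambda)\,b_{rs}\le\log(1-\lambda+\lambda\rho_{rs})-\lambda\log\rho_{rs}.$$
Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $b_{rs}\le\varphi(\rho_{rs})$. As $C_{rs}\ge0$ for all data, $U_1-B\le U_1-U_E$. ∎

**The coordinate update.** Differentiating (15) gives
$$\frac{\partial U_E}{\partial x_r}=c_r\tilde h_r-2\int_0^{\tau}(\hat Cu)_r\,dt,\qquad\tau=1/x_r.$$
We have $2\int_0^\tau u_s\,dt=[1-(1-\tau x_s)_+^2]/x_s$, which equals $\tau$ for $s=r$. So the derivative vanishes exactly when (7) holds. By convexity, a lower bound on $x_r$ is handled by clipping.

## C Proof of Proposition 3.4

We adapt the two-block argument of Grippo and Sciandrone [17]. Let $F(W,H)=D_{\rm KL}(V\|WH)$. By (8), $F$ never increases, so it tends to a limit $\bar F$. The entries of $WH$ are then bounded. Since $W,H\ge\epsilon$, so are the entries of both factors.

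Let $\mu_H(W,H)$ be the sum over the columns $\tilde h$ of $H$ of $f(\tilde h)-\min_{h\ge\epsilon}U_1(h,\tilde h)$. Define $\mu_W$ symmetrically. These functions are nonnegative, and they are continuous because the MU update is.

The convex functions $f$ and $U_1(\cdot,\tilde h)$ have the same value and gradient at $\tilde h$. Hence $\mu_H(W,H)=0$ if and only if $H$ minimizes $F(W,\cdot)$ over $H\ge\epsilon$. By (8), an update of $H$ lowers $F$ by at least $\mu_H$. The same statements hold for $W$.

Let $(\bar W,\bar H)$ be a limit point. By symmetry, assume that it is the limit of iterates taken just after updates of $H$. Passing to a subsequence, the iterates just before these updates tend to some $(\bar W,H')$. The decreases of $F$ tend to zero, so
$$\mu_W(\bar W,\bar H)=0\qquad\text{and}\qquad\mu_H(\bar W,H')=0.$$
Thus $\bar W$ minimizes $F(\cdot,\bar H)$ and $H'$ minimizes $F(\bar W,\cdot)$. Since $F(\bar W,\bar H)=\bar F=F(\bar W,H')$, the factor $\bar H$ minimizes $F(\bar W,\cdot)$ too. The optimality conditions of the two blocks together express stationarity. ∎

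## D Proof of Theorem 3.5

In this appendix and the next, we rescale $v$, $h$ and the columns of $W$ so that $c=\mathbf 1$ and $\|v\|_1=1$. This leaves $\alpha$ and $x$ unchanged, and divides $f$ and $U_q$ by the original $\|v\|_1$. A point $h\ge0$ with $f(h)<\infty$ is then optimal if and only if $g(h)\le\mathbf 1$, with equality on the support of $h$.

At step $k$, the quantities $x,z,\alpha,\gamma$ refer to $\tilde h=h^k$ and $h=h^{k+1}$. Since $\theta=0$, we have $\gamma=\mathbf 1$.

**Global convergence.** The iterates stay in the compact set $\{h\ge0:f(h)\le f(h^0)\}$, on which $f$ and $g$ are continuous and $g>0$. Let $y(h)=((Wh)_i)_{i:\,v_i>0}$. Since $U_q\le U_1$,
$$f(h^k)-f(h^{k+1})\ge f(h^k)-\min_hU_1(h,h^k)=\sum_rh_r^k\big(g_r\log g_r-g_r+1\big),$$
where $g=g(h^k)$. The left side tends to zero. So every limit point $\bar h$ has $g_r(\bar h)=1$ on its support, and hence minimizes $f$ on the face of the orthant defined by that support.

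By strict concavity of the logarithm, all minimizers of $f$ on a given face have the same $y$. Therefore $y(h^k)$ has finitely many limit points.

By the upper bound in (14), the ratios $x_r\le q\,g_r(h^k)$ are bounded. If $(h^k,h^{k+1})\to(\bar h,\hat h)$ along a subsequence, then $\hat h$ lies in the face of $\bar h$. It also has the same loss, so $y(\hat h)=y(\bar h)$. Hence $y(h^{k+1})-y(h^k)\to0$.

A bounded sequence with vanishing increments and finitely many limit points converges. Thus $y(h^k)$ converges, $g(h^k)$ tends to some $\bar g$, and $\underline z\to1$.

Suppose that $\bar g_r>1$ for some $r$. The lower bound in (14) gives
$$(1-\underline z/x_r)_+^q\ge1-1/g_r(h^{k+1}).$$
Then $\liminf_kx_r>1$, so $h_r^k\to\infty$, a contradiction. Hence $\bar g\le\mathbf 1$ and every limit point is optimal.

**Local order.** Let $h^*$ be nondegenerate with support $A$. Any minimizer has the same $y$ and $g$ as $h^*$, so it is supported in $A$. Positive definiteness of $\nabla^2f(h^*)_{AA}$ makes $y$ injective on such vectors. So $h^*$ is the only minimizer, and $h^k\to h^*$.

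Let $\varepsilon=\max(\|h^k-h^*\|,\|h^{k+1}-h^*\|)$. Then $x_r=1+O(\varepsilon)$ for $r\in A$, $z_i=1+O(\varepsilon)$, and $\sum_{r\notin A}\alpha_{ir}=O(\varepsilon)$.

*Entries outside $A$.* With $\xi=\min_{r\in A}x_r$, we have $m_i(t)\le(1-t\xi)_++O(\varepsilon)$ uniformly in $t$. Splitting the integral in (13) at $1/\xi$ gives
$$1=\gamma_r\le g_r(h^k)\Big(1+O(\varepsilon)+\frac{O(\varepsilon^{q-1})}{x_r}\Big).$$
For $r\notin A$, $g_r(h^k)\to g_r(h^*)<1$. This forces $x_r=O(\varepsilon^{q-1})$, and so $h_r^{k+1}=x_rh_r^k=O(\varepsilon^q)$.

*Entries in $A$.* For large $k$, the maximum $\bar x=\max_rx_r$ is now attained in $A$, so $\bar x=1+O(\varepsilon)$. On $[0,1/\bar x]$ we have $m_i(t)=1-tz_i$. For $r\in A$, the interval $[1/\bar x,1/x_r]$ has length $O(\varepsilon)$, and on it $m_i\le1-z_i/\bar x=O(\varepsilon)$. Therefore
$$\Psi_{ir}=\frac{1-(1-z_i/\bar x)^q}{z_i}+O(\varepsilon^q)=\frac1{z_i}+O(\varepsilon^q).$$
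By (13), $g_r(h^{k+1})=1+O(\varepsilon^q)$ for $r\in A$.

The map $h\mapsto(g_A(h)-\mathbf 1,\ h_{A^c})$ is smooth near $h^*$, vanishes at $h^*$, and has an invertible Jacobian there. Its value at $h^{k+1}$ is $O(\varepsilon^q)$, so $\|h^{k+1}-h^*\|=O(\varepsilon^q)$. Since $q\ge2$ and $\varepsilon\to0$, this implies $\varepsilon=\|h^k-h^*\|$ for large $k$, which gives the claim. ∎

## E Proof of Theorem 3.6

We show that a step contracts the error unless some entries grow quickly, and that the total growth of each entry is at most $\Lambda$ on a logarithmic scale.

After rescaling, $h^0=\mathbf 1/R$. Let $h^*$ be a minimizer with $S$ nonzero entries. Then $\sum_rh_r^*=h^{*T}g(h^*)=1$, and
$$\Delta_k:=f(h^k)-f^*=\Big(\sum_rh_r^k-1\Big)+\sum_iv_i\log\frac{(Wh^*)_i}{(Wh^k)_i}.\tag{16}$$
Since $h^*\le Rh^0$, we have $\Delta_0\le\log R$. Since $h^k$ is feasible in (9), $\Delta_k$ is nonincreasing.

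At step $k$, the optimality conditions of (9) say that $\nu:=\mathbf 1-\gamma\ge0$, and that $\nu_r=0$ unless $h_r^{k+1}=\theta h_r^k$. We bound the two terms of $\Delta_{k+1}$ in (16).

**First term.** By (14) and the optimality conditions,
$$\sum_rh_r^{k+1}-1=\nu^Th^{k+1}=\frac\theta{1-\theta}\,\nu^T(h^k-h^{k+1}).$$
As $\nu$ is the gradient of the convex function $U_q(\cdot,h^k)$ at $h^{k+1}$,
$$\nu^T(h^k-h^{k+1})\le U_q(h^k,h^k)-U_q(h^{k+1},h^k)\le\Delta_k-\Delta_{k+1}.$$

**Second term.** We first repeat the argument of [4, Lemma 3]. If $h_r^*>0$, the weights $v_iW_{ir}/(Wh^*)_i$ sum to one over $i$. Concavity of the logarithm gives
$$\log g_r(h^{k+1})\ge\sum_i\frac{v_iW_{ir}}{(Wh^*)_i}\log\frac{(Wh^*)_i}{(Wh^{k+1})_i}.$$
Multiplying by $h_r^*$ and summing shows that the second term is at most $\sum_rh_r^*\log g_r(h^{k+1})$.

Let $\ell_{rk}=\log(x_r/\theta)\ge0$ and $\zeta=1-\theta/x_r\in[0,1)$, so that $\zeta\le\ell_{rk}=-\log(1-\zeta)$. Since $\underline z\ge\theta$ and $\gamma_r\le1$, (14) gives
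$$\log g_r(h^{k+1})\le-\log(1-\zeta^q)\le\zeta^{q-1}\ell_{rk}\le\min(\ell_{rk},\ell_{rk}^q).$$
The middle inequality follows by comparing the power series term by term.

Combining the two terms and rearranging,
$$\Delta_{k+1}\le\theta\Delta_k+(1-\theta)\,\eta_k,\qquad\eta_k:=\sum_rh_r^*\min(\ell_{rk},\ell_{rk}^q).\tag{17}$$

**Total growth.** For each $r$, either $h_r^{k+1}=\theta h_r^k$, or $\gamma_r=1$ and $h_r^{k+1}\le\gamma^Th^{k+1}=1$. By induction, $h^k\le\mathbf 1$ for all $k$. Hence
$$\sum_{k<K}\ell_{rk}=\log\frac{h_r^K}{h_r^0}+K\log\frac1\theta\le\Lambda\qquad\text{for every }r.$$
This gives $\sum_{k<K}\eta_k\le\Lambda$. By subadditivity of the $q$th root and Hölder's inequality, it also gives
$$\sum_{k<K}\eta_k^{1/q}\le\Lambda\sum_r(h_r^*)^{1/q}\le\Lambda S^{1-1/q}.$$

**Conclusion.** Set
$$\bar\eta=\min\Big(\frac{2\Lambda}K,\ S^{q-1}\Big(\frac{2\Lambda}K\Big)^q\Big)=\frac{2\Lambda}K\min\Big(1,\frac{2S\Lambda}K\Big)^{q-1}.$$
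Apply Markov's inequality to the sum that corresponds to the smaller of the two terms. It shows that at least $K/2$ steps have $\eta_k\le\bar\eta$.

By (17), each such step multiplies $(\Delta_k-\bar\eta)_+$ by at most $\theta$. The other steps do not increase this quantity. Therefore
$$\Delta_K\le\bar\eta+\theta^{K/2}\Delta_0\le\bar\eta+\frac{\log R}{K^q}.$$
Finally, $\log R\le\Lambda$ and $1/K\le\min(1,2S\Lambda/K)$, so the last term is at most $\bar\eta/2$. Undoing the rescaling gives the theorem. ∎

## F Proof of Theorem 3.7

Take the instance (10) with $\delta=1/\big(32(q+1)(8K)^q\big)$. Write $\sigma=h_1+h_2$ and $b=h_2/\sigma$. Then $f^*=0$, and minimizing over $\sigma$ gives
$$f(h)=\sigma(1+\delta b)-1-\log\sigma\ \ge\ \log(1+\delta b).\tag{18}$$
The uniform starting point has $b_0=1/(2+\delta)\in[3/8,1/2]$ and $f(h^0)=\log(1+\delta b_0)\le\delta$.

At step $k$, the only row with $v_i>0$ has $\alpha=(1-b_k,\,b_k)$. By the hypothesis on the sequence and Proposition 3.3,
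$$f(h^k)-f(h^{k+1})\ge U_q(h^{k+1},h^k)-f(h^{k+1})\ge J_q-J_{q+1}.$$
Suppose that $\rho=x_2/x_1\le1$. Then (12) gives
$$J_q-J_{q+1}=(1-b_k)\,b_k^q\int_\rho^1(1-t)^q\frac{dt}t\ \ge\ \frac{1-b_k}{q+1}\big(b_k(1-\rho)\big)^{q+1}.$$
Also $\rho b_k\le b_{k+1}\le b_k$, so $|b_{k+1}-b_k|\le b_k(1-\rho)$. The case $x_2>x_1$ is symmetric. In both cases,
$$f(h^k)-f(h^{k+1})\ge\frac{\min(b_k,1-b_k)}{q+1}\,|b_{k+1}-b_k|^{q+1}.$$

Suppose that $b_k$ leaves $[1/4,3/4]$ for the first time at some $n\le K$. Then $\sum_{k<n}|b_{k+1}-b_k|>1/8$, and Hölder's inequality yields
$$\delta\ge f(h^0)-f(h^n)\ge\frac1{4(q+1)}\sum_{k<n}|b_{k+1}-b_k|^{q+1}>\frac{8^{-(q+1)}}{4(q+1)K^q}=\delta.$$
This is a contradiction, so $b_K\ge1/4$. By (18), $f(h^K)\ge\log(1+\delta/4)\ge\delta/5$, which is the stated bound. ∎
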